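# Mixed Equilibria That Are Locally Stable under Every Distribution of Payoff Perturbations

Claude

*Autonomous unpublished manuscript*

Ellison and Fudenberg showed that the local stability of a mixed equilibrium of a 3×3 game under smoothed fictitious play depends jointly on the payoffs and on the distribution of payoff perturbations. We consider two-player games of any size with a unique totally mixed equilibrium, and determine exactly when that equilibrium is locally stable for every sufficiently regular distribution. The game must either be zero-sum up to rescaling or pass a finite test on the signs of determinants of its payoff differences. In every dimension the test is passed by an open set of games, whereas only rescaled zero-sum games are stable under all deterministic smoothings. For 3×3 games we also determine which equilibria are stable for some distribution. *Journal of Economic Literature* Classification Number: C72.

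## 1. INTRODUCTION

This paper asks when a learning argument for a mixed equilibrium can be made without knowing how tastes are distributed in the population. We use the model of Ellison and Fudenberg [2], which builds on Fudenberg and Kreps [4]. Two large populations best respond to the time average of past play, and small private payoff perturbations, as in Harsanyi [6], make their aggregate behavior smooth.

The main result of [2], Proposition 3, gives three inequalities that are sufficient, and apart from boundary cases necessary, for a totally mixed equilibrium of a 3×3 game to be locally stable when the perturbations are small. The inequalities involve six densities of indifferent agents, and changing these densities can reverse the verdict. An observer who knows the game is unlikely to know such fine details of a small perturbation. One would therefore like a criterion that uses only the payoffs and is not confined to three strategies.

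Our main result provides one for every finite two-player game with a unique totally mixed equilibrium. The equilibrium is locally stable for every admissible distribution if and only if the game is rescaled zero-sum or is what we call a game of *oriented conflict*. Admissibility is a regularity condition on the density. Oriented conflict is a sign condition on finitely many determinants built from the 2×2 restricted games. No genericity assumption is needed. In either class, the perturbed game has a unique and locally stable equilibrium distribution whatever the size of the perturbations. In every other game, instability can be produced by small perturbations that are independent across strategies.

The condition is simple in 3×3 games. It asks that the strategies can be ordered so that one player's payoff has increasing differences and the other's has decreasing differences, and that the determinant condition of [2] hold. For these games we go on to a complete classification into those whose equilibrium is stable always, sometimes, or never.

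The closest earlier result is due to Hofbauer and Hopkins [7]. They smooth best responses by deterministic perturbations and prove, for games of any size, that a mixed equilibrium is stable under all such dynamics if and only if the game is linearly equivalent to a zero-sum game. Hofbauer and Sandholm [8] show that every random perturbation has a deterministic representation, so the sufficiency half of that theorem applies here. We find that the necessity half does not. Rescaled zero-sum games have measure zero once there are three strategies, while games of oriented conflict contain an open set in every dimension. The reason is that with random perturbations, raising the payoff to one strategy draws agents away from each of the others. Deterministic perturbations need not have this property.

More recent work also lets the dynamic range over classes larger than ours. So and Ma [15] require stability under all positive definite adjustment matrices and relate it to Pareto optimality. Du [1] shows that in generic symmetric games an equilibrium is stable under some myopic adjustment dynamic exactly when its index is +1.

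On the mathematical side, our sufficiency proof extends a theorem of Kotelyanskii [11], who weakened the total positivity hypothesis of Gantmacher and Krein [5] to a condition on principal and almost principal minors. Kushel [12, 13] studies sign-symmetric versions of these matrix classes. Our necessity proof uses the idea, familiar from Longuet-Higgins [14], that an eigenvector can reverse its sign around a contractible loop only if eigenvalues collide.

## 2. THE MODEL

Let $G$ be a finite two-player game with payoff functions $g_1,g_2$ and exactly one totally mixed equilibrium $\sigma^*=(x^*,y^*)$. Other equilibria are allowed. By uniqueness, no nonzero change in one player's mixture leaves the opponent indifferent among all strategies. Hence the players have the same number $n$ of strategies. We take $n\ge2$ and put $d=n-1$.

Let $T$ be the space of vectors in $\mathbb R^n$ whose coordinates sum to zero. Extending payoffs bilinearly, define operators $A,B$ on $T$ by

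$$p^\top Aq=g_1(p,q),\qquad p^\top Bq=-g_2(p,q)\qquad(p,q\in T).$$

Both are invertible, again by uniqueness. We call $G$ *rescaled zero-sum* if $B=\kappa A$ for some $\kappa>0$. Equivalently, $\kappa g_1+g_2$ is a function of the row plus a function of the column.

An agent of type $\theta\in\mathbb R^n$ receives an additional payoff $\varepsilon\theta_j$ from playing strategy $j$. Consider a population whose types have density $f$. For $v\in\mathbb R^n$, let $c_j(v)$ be the probability that $j$ maximizes $v_j+\theta_j$. The density of agents for whom $j$ and $l$ tie for best is

$$h_{jl}(v)=\int_{\{z:\ z_j=z_l=\max_i z_i\}}f(z-v)\,dz_{-l}.$$

A pair $F$ of type distributions, one for each population, is *admissible* if each has a bounded, continuous, positive density whose functions $h_{jl}$ are finite and continuous. The last requirement makes explicit what is needed to linearize the model. By dominated convergence, it holds whenever the coordinates of $\theta$ are independent with bounded, continuous, positive densities.

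We call a pair of strategies $e=\{j,l\}$ an *edge*. Give each edge a direction, and let $u_e\in T$ be the unit coordinate vector of its head minus that of its tail. For a vector $h$ of edge weights, set

$$L(h)=\sum_e h_e\,u_eu_e^\top .$$

A symmetric matrix with zero row sums is determined by its off-diagonal entries, so $h\mapsto L(h)$ is a linear bijection onto the symmetric operators on $T$. If $h>0$, meaning that every weight is positive, then $L(h)$ is positive definite on $T$.

We recall two standard facts (see [8, 10]). First, Fubini's theorem gives $c_j(v)=\int_{v_l}^\infty h_{jl}(s,v_{-l})\,ds$ for $l\ne j$. Since $\sum_jc_j=1$, the map $c$ is continuously differentiable, with derivative $L(h(v))$. Integrating along a segment,

$$c(v)-c(v')=L(\bar h)(v-v')\quad\text{for some }\bar h>0.\tag{1}$$

Second, $c$ is a diffeomorphism from $T$ onto the interior of the simplex. Indeed, it is an injective local diffeomorphism, and it is proper because $\min_jc_j(v)\to0$ as $|v|\to\infty$ in $T$.

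Write $c^1,c^2$ for the two populations' choice maps. In logarithmic time, the beliefs $x$ and $y$ about the play of populations 1 and 2 follow

$$\dot x=c^1\big(A(y-y^*)/\varepsilon\big)-x,\qquad \dot y=c^2\big(-B^\top(x-x^*)/\varepsilon\big)-y.\tag{2}$$

This is the dynamic of [2]. Its steady states, the *equilibrium distributions*, solve

$$A(y-y^*)=\varepsilon\,(c^1)^{-1}(x),\qquad -B^\top(x-x^*)=\varepsilon\,(c^2)^{-1}(y).$$

The implicit function theorem at $\varepsilon=0$ gives a unique solution $\sigma^\varepsilon$ near $\sigma^*$ for small $\varepsilon$, and $\sigma^\varepsilon\to\sigma^*$. This *purifying sequence* is called *stable* if $\sigma^\varepsilon$ is asymptotically stable for all small $\varepsilon>0$, and *unstable* if $\sigma^\varepsilon$ is unstable for all small $\varepsilon>0$.

We denote the indifference densities by $h$ in population 1 and by $k$ in population 2. Along the purifying sequence they converge to the *limiting weights*

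$$h^*=h\big((c^1)^{-1}(x^*)\big),\qquad k^*=k\big((c^2)^{-1}(y^*)\big).$$

## 3. A FIXED DISTRIBUTION

This section records the linearization. The calculation is essentially that of [2], Hopkins [9], and [7]. Define the operator

$$K(h,k)=L(h)\,A\,L(k)\,B^\top$$

on $T$. It is invertible when $h,k>0$.

**PROPOSITION 1.** *Let $F$ be admissible. If $K(h^*,k^*)$ has $d$ distinct positive eigenvalues, the purifying sequence is stable. If it has an eigenvalue that is not a positive real number, the sequence is unstable.*

*Proof.* At a state with weights $(h,k)$, the Jacobian of (2) is

$$-I+\frac1\varepsilon\begin{pmatrix}0&L(h)A\\-L(k)B^\top&0\end{pmatrix}.$$

Its eigenvalues are

$$-1\pm\varepsilon^{-1}\sqrt{-\lambda},\tag{3}$$

where $\lambda$ runs over the eigenvalues of $K(h,k)$. Distinct positive eigenvalues remain positive under small real perturbations, which proves the first claim. If $K(h^*,k^*)$ has an eigenvalue $\lambda\notin[0,\infty)$, then one square root of $-\lambda$ has positive real part, and (3) proves the second. ■

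For $n=3$, the first hypothesis is equivalent to the three inequalities in Proposition 3 of [2]. To express $K$ in terms of payoffs for larger $n$, we need some notation.

An edge $e$ of player 1 and an edge $f$ of player 2 define a 2×2 restricted game. Let $\Delta_i(e,f)=g_i(u_e,u_f)$, which is the sum of player $i$'s diagonal payoffs in that game minus the sum of the off-diagonal ones. As in [2], the restricted game is one of *conflict* if $\Delta_1\Delta_2<0$.

A *forest* is a set $R$ of edges with no cycle, or equivalently one whose vectors $u_e$ are linearly independent. List its edges in a fixed order, let $U_R$ be the matrix with columns $u_e$, and put $h^R=\prod_{e\in R}h_e$. For forests $R$ of player 1 and $C$ of player 2, each with $r$ edges, define the $r\times r$ matrices

$$A_{RC}=U_R^\top AU_C=\big(\Delta_1(e,f)\big),\qquad B_{RC}=U_R^\top BU_C=\big(-\Delta_2(e,f)\big).$$

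Let a hat denote the $r$th exterior power of an operator, and let $u_R=\bigwedge_{e\in R}u_e$. The Cauchy–Binet formula gives

$$\hat L(h)=\sum_{|R|=r}h^Ru_Ru_R^\top,\qquad u_R^\top\hat Au_C=\det A_{RC},\qquad u_R^\top\hat Bu_C=\det B_{RC}.$$

The eigenvalues of $\hat K$ are the products of $r$ eigenvalues of $K$, and their sum is

$$\operatorname{Tr}\hat K(h,k)=\sum_{|R|=|C|=r}h^Rk^C\det A_{RC}\det B_{RC}.\tag{4}$$

Stability therefore requires (4) to be positive at the limiting weights for every $r$. For $r=1$ this says that the restricted games are on average games of conflict, as Ellison and Fudenberg expected would be necessary in larger games.

## 4. DISTRIBUTION-FREE STABILITY

### 4.1. The General Result

Call a pair $(R,C)$ of $r$-edge forests *relevant* if $A_{RC}$ and $B_{RC}$ both have rank at least $r-1$. In almost every game all pairs are relevant. The same is true in every game with $n\le4$, because an $r\times r$ block of an invertible $d\times d$ matrix has nullity at most $\min(r,d-r)$.

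**DEFINITION.** $G$ is a game of *oriented conflict* if one can assign signs $s_1(R),s_2(C)\in\{-1,1\}$ to the two players' nonempty forests so that, for every relevant pair,

$$s_1(R)s_2(C)\det A_{RC}\ge0\qquad\text{and}\qquad s_1(R)s_2(C)\det B_{RC}\ge0.\tag{5}$$

The directions and ordering of the edges do not matter, since a change in them can be absorbed into the signs.

**PROPOSITION 2.** *Let $G$ be an $n\times n$ game with a unique totally mixed equilibrium. The following are equivalent.*

*(a) $G$ is rescaled zero-sum or is a game of oriented conflict.*

*(b) For every admissible $F$ and every $\varepsilon>0$ there is exactly one equilibrium distribution, and all eigenvalues of the Jacobian there have real part $-1$.*

*(c) For every admissible $F$ the purifying sequence is stable.*

*(d) No admissible $F$ with perturbations independent across strategies makes the purifying sequence unstable.*

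*If the ratios $x_j^*/x_l^*$, $j\ne l$, are all different, and likewise for $y^*$, then (d) may be restricted further to perturbations that are i.i.d. across strategies within each population.*

The proof uses three lemmas, which are proved in the Appendix. The first says that independence places essentially no restriction on the limiting weights.

**LEMMA 1.** *Fix a totally mixed strategy $x^*$. The vectors $h(c^{-1}(x^*))$ generated by admissible distributions with independent coordinates are dense in the positive orthant. If the ratios $x_j^*/x_l^*$, $j\neq l$, are all different, the same holds for i.i.d. coordinates.*

**LEMMA 2.** *If $X$ and $Y$ each have $r$ linearly independent columns in $T$, then some $r$-edge forest $C$ satisfies $\det(X^\top U_C)\det(Y^\top U_C)\ne0$.*

The third extends Kotelyanskii's theorem to general sign patterns and to linearly dependent families of vectors. A set of indices is called independent if the corresponding vectors are.

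**LEMMA 3.** *Let $u_1,\dots,u_m$ span a real vector space of dimension $d$, let $\Phi$ be a bilinear form on it, and let $M=(\Phi(u_e,u_f))$. Suppose there are signs $s(R)\in\{-1,1\}$ such that*

$$s(R)s(R')\det M_{RR'}>0$$

*whenever $R,R'$ are nonempty independent sets of equal size with $|R\setminus R'|\le1$. Then $DM$ has $d$ distinct positive eigenvalues for every diagonal matrix $D$ with positive diagonal.*

*Proof of Proposition 2.* Assume (a). We first show that all eigenvalues of $K(h,k)$ are positive whenever $h,k>0$. If $B=\kappa A$ with $\kappa>0$, this holds because $K$ is a product of two positive definite operators.

In a game of oriented conflict, let $S=AL(k)B^\top$, and let $R,R'$ be $r$-edge forests sharing at least $r-1$ edges. By Cauchy–Binet,

$$\det(U_R^\top SU_{R'})=\sum_Ck^C\det A_{RC}\det B_{R'C}.$$

Lemma 2, with $X=A^\top U_R$ and $Y=B^\top U_{R'}$, shows that some term is nonzero. In any nonzero term, $A_{RC}$ and $B_{R'C}$ are invertible. They share at least $r-1$ rows with $A_{R'C}$ and $B_{RC}$ respectively, so both $(R,C)$ and $(R',C)$ are relevant. By (5), the term has sign $s_1(R)s_1(R')$.

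Lemma 3 therefore applies to $M=U^\top SU$, where $U$ has all the edge vectors as its columns. With $D=\operatorname{diag}(h)$, the operator $K=UDU^\top S$ has the same nonzero eigenvalues as $DM$. Hence it has $d$ distinct positive eigenvalues.

In both cases, (3) gives the claim about real parts. An equilibrium distribution exists by Brouwer's theorem. If $(p,q)$ is the difference between two of them, then (1) gives $\varepsilon p=L(\bar h)Aq$ and $\varepsilon q=-L(\bar k)B^\top p$ for some $\bar h,\bar k>0$. Thus $K(\bar h,\bar k)p=-\varepsilon^2p$, which forces $p=0$ and then $q=0$. This proves (b).

Clearly (b) implies (c), and (c) implies (d). We now assume (d), or its i.i.d. version under the condition on ratios, and prove (a) in three steps.

*Step 1: the eigenvalues are always positive.* If $K(h,k)$ had an eigenvalue outside $[0,\infty)$ at some positive weights, it would have one on an open set of weights. Lemma 1 and Proposition 1 would then contradict (d). So all eigenvalues of $K(h,k)$ are positive for all $h,k>0$.

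If $B=\kappa A$, this forces $\kappa>0$, and we are done. Suppose from now on that $B$ is not a multiple of $A$.

*Step 2: the eigenvalues are always distinct.* Suppose that $K(h_0,k_0)$ has a repeated eigenvalue $\lambda>0$ at some positive weights. We construct nearby weights at which $K$ has a nonreal eigenvalue, contrary to Step 1.

Use orthonormal coordinates on $T$, and write $Q_0=L(h_0)^{-1}$ and $S(k)=AL(k)B^\top$. There is a plane invariant under $K(h_0,k_0)$ on which $\lambda$ is the only eigenvalue. Let the columns of $X_0$ be a $Q_0$-orthonormal basis of it, starting with an eigenvector. Then

$$X_0^\top Q_0X_0=I,\qquad S(k_0)X_0=Q_0X_0\Lambda_0,\qquad \Lambda_0=X_0^\top S(k_0)X_0=\begin{pmatrix}\lambda&b\\0&\lambda\end{pmatrix}.$$

For $(k,X,\Gamma)$ near $(k_0,X_0,I)$, with $\Gamma$ a symmetric 2×2 matrix, put

$$\Lambda=\Gamma^{-1}X^\top S(k)X,\qquad Y=S(k)X\Lambda^{-1}-Q_0X,\qquad X^+=(X^\top X)^{-1}X^\top .$$

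The matrix $Y$ is small, and $X^\top Y=\Gamma-X^\top Q_0X$ is symmetric. Hence

$$Q=Q_0+YX^++(YX^+)^\top-(X^+)^\top(X^\top Y)X^+$$

is symmetric and close to $Q_0$, and it satisfies $QX=Q_0X+Y=S(k)X\Lambda^{-1}$. It follows that $Q^{-1}=L(h)$ for some $h>0$, and that $K(h,k)X=X\Lambda$. So it suffices to give $\Lambda$ nonreal eigenvalues.

If $b\ne0$, keep $k=k_0$ and $X=X_0$, and take $\Gamma^{-1}=\begin{pmatrix}1&\tau\\\tau&1\end{pmatrix}$. The characteristic polynomial of $\Lambda$ has discriminant $4\lambda b\tau+O(\tau^2)$. This is negative for small $\tau$ of the appropriate sign.

If $b=0$, consider the skew-symmetric part $\Omega$ of $X^\top S(k)X$, which is a polynomial in $(k,X)$. If it vanished identically, $AZB^\top$ would be symmetric for every symmetric $Z$. Taking $Z=zz^\top$, we would find $Bz$ parallel to $Az$ for every $z$, so $B$ would be a multiple of $A$. Thus $\Omega\ne0$ at points arbitrarily near $(k_0,X_0)$. At such a point let $\lambda\Gamma$ be the symmetric part of $X^\top S(k)X$. Then $\Gamma$ is near $I$ and $\Lambda=\lambda I+\Gamma^{-1}\Omega$. The matrix $\Gamma^{-1}\Omega$ has zero trace and positive determinant, so the eigenvalues of $\Lambda$ are nonreal.

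*Step 3: construction of the signs.* Fix $r$. Let $1_R$ be the weight vector equal to one on $R$ and zero elsewhere. Letting $(h,k)\to(1_R,1_C)$ in (4) gives

$$\det A_{RC}\det B_{RC}\ge0\quad\text{for all $r$-edge forests }R,C.\tag{6}$$

Let $P$ be the set of all pairs of the forms $(h,k)$, $(1_R,k)$ and $(h,1_C)$, where $h,k>0$ and $R,C$ are $r$-edge forests. At each point of $P$, the operator $\hat K$ has a simple positive eigenvalue $\rho$ that exceeds all others in modulus. At positive weights this follows from Steps 1 and 2. At the other points $\hat K$ has rank at most one, and its trace is positive by (4), (6) and Lemma 2.

The corresponding eigenline varies continuously on $P$. Since $P$ is star-shaped about any positive pair, it is contractible, and we can choose a unit eigenvector $\xi$ continuously on all of $P$. Define a continuous unit vector $\eta$ and positive numbers $\rho_1,\rho_2$, with $\rho_1\rho_2=\rho$, by

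$$\rho_2\eta=\hat L(k)\hat B^\top\xi,\qquad \rho_1\xi=\hat L(h)\hat A\eta.\tag{7}$$

At $(1_R,k)$, the vector $\xi$ is a nonzero multiple of $u_R$. By continuity the sign of the multiple does not depend on $k$. Call it $s_1(R)$. Likewise, at $(h,1_C)$ the vector $\eta$ is a multiple of $u_C$ with a fixed sign $s_2(C)$.

Let $(R,C)$ be relevant, and suppose that $s_1(R)s_2(C)\det B_{RC}<0$. For small $\delta>0$, consider the segment in $P$ given by

$$h=1_R+\alpha\mathbf 1,\qquad k=1_C+\beta\mathbf 1,\qquad\alpha,\beta\ge0,\quad\alpha+\beta=\delta,$$

where $\mathbf 1$ gives weight one to every edge. At $\alpha=0$, the number $\xi^\top\hat Bu_C$ has the sign of $s_1(R)\det B_{RC}$. At $\beta=0$ it has sign $s_2(C)$, by (7). It therefore vanishes at some point with $\alpha,\beta>0$.

At that point, $\hat L(k)=u_Cu_C^\top+O(\beta)$ implies $\hat L(k)\hat B^\top\xi=O(\beta)$. Since $\hat L(h)=u_Ru_R^\top+O(\alpha)$, we obtain $\rho\xi=t\,u_R+O(\alpha\beta)$ for some scalar $t$. Taking the inner product with $\hat Bu_C$ gives $t\det B_{RC}=O(\alpha\beta)$. Hence

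$$\rho=O(\alpha\beta).\tag{8}$$

We now bound $\rho$ from below. By relevance, there is an edge $e\in R$ such that the other $r-1$ rows of $A_{RC}$ are independent. Replace $u_e$ in $U_R$ by a variable $z\in T$, so that $\det A_{RC}$ and $\det B_{RC}$ become linear functions of $z$. The first is not identically zero, because $z\mapsto z^\top AU_C$ is onto. The second is nonzero at $u_e$. By the one-column case of Lemma 2, both are nonzero at some $u_{e'}$.

Thus $R'=(R\setminus\{e\})\cup\{e'\}$ is a forest, and $\det A_{R'C}\det B_{R'C}>0$ by (6). Since $h^{R'}k^C\ge\alpha$, (4) and (6) give

$$\binom dr\rho\ \ge\ \operatorname{Tr}\hat K\ \ge\ \alpha\det A_{R'C}\det B_{R'C}.$$

This contradicts (8) as $\delta\to0$, and proves the second inequality in (5).

The system (7) is unchanged when $(h,A,\xi,\rho_1)$ is exchanged with $(k,B^\top,\eta,\rho_2)$. The same argument, with the roles of $R$ and $C$ exchanged, therefore proves the first inequality. ■

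*Remarks.*

1. The two classes in (a) are stable for different reasons. By (3), the eigenvalues of $K$ determine the frequencies at which play oscillates around the equilibrium. As the distribution varies, a positive spectrum can be lost only where two frequencies meet. In a zero-sum game such a meeting does no harm. Step 2 shows that in any other game it signals instability at nearby weights. Oriented conflict is exactly the condition that the eigenvalues are positive and never meet.

2. Checking (5) requires no search over signs. Each nonzero determinant of a relevant pair fixes the product $s_1(R)s_2(C)$, so one need only check that these requirements are consistent. The number of forests does grow very quickly with $n$.

3. A symmetric game is never one of oriented conflict. In such a game $B=-A^\top$, so $K(h,h)=-(L(h)A)^2$. If this operator has positive eigenvalues, those of $L(h)A$ come in imaginary conjugate pairs, and the eigenvalues of $K$ are repeated. A symmetric game is therefore stable for every admissible $F$ only if it is rescaled zero-sum.

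### 4.2. Interpreting the Sign Condition

Condition (5) applies separately to each forest size $r$. At $r=d$ the vectors $u_R$ are all proportional, and the condition reduces to $\det A\det B>0$. For $n=3$ this is condition (3) of [2]. At $r=1$ it is a familiar monotonicity property.

**PROPOSITION 3.** *Condition (5) can be met for $r=1$ if and only if each player's strategies can be linearly ordered so that $g_1$ has weakly increasing differences and $g_2$ has weakly decreasing differences.*

*Proof.* All pairs of single edges are relevant. Given the orders, direct every edge upward and take all signs equal to one.

Conversely, given the signs, redirect the edges so that all signs equal one. Then $\Delta_1(e,f)\ge0\ge\Delta_2(e,f)$ for all $e,f$. If three edges of player 1 formed a directed cycle, their vectors would sum to zero. Each of them would then satisfy $u_e^\top Au_f=0$ for all $f$, contradicting the invertibility of $A$. The same holds for player 2. An orientation of a complete graph with no directed triangle is a linear order. ■

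Outside the rescaled zero-sum class, then, distribution-free stability requires one player to regard the strategies as complements and the other to regard them as substitutes.

**EXAMPLE 1.** In the game below, uniform mixing by both players is an equilibrium.

| | 1 | 2 | 3 |
|---|---|---|---|
| **1** | 0, 0 | 0, 3 | 0, 4 |
| **2** | −1, 0 | 0, −1 | 1, −1 |
| **3** | −3, 0 | −1, −2 | 4, −3 |

Taking both $R$ and $C$ to be the path $1\to2\to3$, we find

$$A_{RC}=\begin{pmatrix}1&1\\1&4\end{pmatrix},\qquad B_{RC}=\begin{pmatrix}4&1\\1&1\end{pmatrix}.$$

These matrices are not proportional, so the game is not rescaled zero-sum. By [7], some deterministic smoothing makes its equilibrium unstable. However, both matrices have positive entries and positive determinants. This game, and every game near it, is therefore one of oriented conflict, and no admissible distribution of random perturbations makes the equilibrium unstable.

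**EXAMPLE 2.** In standard rock–paper–scissors, $\Delta_1(e,f)=-\Delta_1(f,e)\ne0$ for $e\ne f$. The product of these six numbers is negative, whereas (5) would make it nonnegative. The product stays negative in nearby games. Hence every game sufficiently near rock–paper–scissors is either rescaled zero-sum or unstable for some independent perturbations.

### 4.3. How Large Is the Class?

The number of inequalities in (5) grows much faster than the number of payoffs. They can nevertheless all hold strictly.

**PROPOSITION 4.** *For every $n$ and every totally mixed profile $\sigma^*$, there is an $n\times n$ game with equilibrium $\sigma^*$ such that all games in a neighborhood of it have a unique totally mixed equilibrium and are games of oriented conflict.*

*Proof.* Let $g_1(j,l)=a^{jl}$ and $g_2(j,l)=-b^{jl}$ for $j,l\in\{1,\dots,n\}$, with $a$ and $b$ large.

The span of the edge vectors of a forest depends only on its connected components. One basis of this span is given by the edges that run from the smallest element of each component to its other elements. List these by their heads, $j_1<\dots<j_r$. Give the forest the sign of the determinant of the change to this basis.

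In such bases, with heads $j_1<\dots<j_r$ for $R$ and $l_1<\dots<l_r$ for $C$, the $(i,i')$ entry of $A_{RC}$ is $a^{j_il_{i'}}(1+O(1/a))$. By the strict rearrangement inequality, the diagonal term dominates the determinant, which is thus positive for large $a$. The same holds for $B_{RC}$ when $b$ is large. So all inequalities in (5) are strict, and the case $r=d$ shows that $A$ and $B$ are invertible.

Adding to each player's payoff a suitable function of that player's own action makes $\sigma^*$ an equilibrium without changing $A$ or $B$. The strict inequalities, and the existence and uniqueness of a totally mixed equilibrium, persist in nearby games. ■

By contrast, the rescaled zero-sum games have codimension $d^2-1$, which is positive for $n\ge3$.

### 4.4. Stability for Some Distribution and the 3×3 Case

Formula (4) also gives information about whether any distribution yields stability. Part (b) below adapts the scaling argument of Fisher and Fuller [3].

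**PROPOSITION 5.** *(a) If for some $r\in\{1,\dots,d\}$ no pair of $r$-edge forests has $\det A_{RC}\det B_{RC}>0$, then the purifying sequence is unstable for every admissible $F$.*

*(b) Suppose there are forests $R_1\subset\dots\subset R_d$ and $C_1\subset\dots\subset C_d$, with $|R_r|=|C_r|=r$, such that $\det A_{R_rC_r}\det B_{R_rC_r}>0$ for every $r$. Then the sequence is stable for some admissible $F$ with independent perturbations.*

*Proof.* (a) By (4), the eigenvalues of $K(h^*,k^*)$ cannot all be positive, so Proposition 1 applies.

(b) Give weight $\delta^r$ to the $r$th edge added in each chain, and weight $\delta^{d+1}$ to all other edges. By (4), as $\delta\to0$ the characteristic polynomial of $K$ is

$$\sum_{j=0}^d(-1)^j\big(w_j+o(1)\big)\,\delta^{j(j+1)}z^{d-j},$$

with every $w_j>0$. At $z=\delta^{2r+1}$ the term $j=r$ dominates. The polynomial thus alternates in sign as $r$ runs from $0$ to $d$, and so has $d$ distinct positive roots. This remains true at nearby weights. Lemma 1 and Proposition 1 complete the proof. ■

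With three strategies these results leave no gap.

**PROPOSITION 6.** *Let $G$ be a 3×3 game with a unique totally mixed equilibrium.*

*(a) The purifying sequence is stable for every admissible $F$ if and only if either $G$ is rescaled zero-sum, or $\det A\det B>0$ and the strategies can be ordered as in Proposition 3.*

*(b) It is unstable for every admissible $F$ if and only if either $\det A\det B<0$, or none of the nine 2×2 restricted games is a game of conflict.*

*(c) In every other game it is stable for some independent perturbations and unstable for others.*

*Proof.* The only forest sizes are $1$ and $d=2$, so (a) follows from Propositions 2 and 3. Either condition in (b) gives instability by Proposition 5(a).

If neither condition holds, choose edges $e,f$ that define a restricted game of conflict, and extend each to a two-edge forest. Proposition 5(b) then gives independent perturbations with a stable sequence. This proves the converse in (b) and, together with Proposition 2, proves (c). ■

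## 5. CONCLUSION

For a two-player game with a unique totally mixed equilibrium, finitely many calculations with the payoffs decide whether smoothed fictitious play is locally stable for every admissible distribution of tastes. When the smoothing comes from random payoffs, this property extends beyond the rescaled zero-sum games to an open set in every dimension. For games in that set, the learning argument survives both complete ignorance of the distribution and small errors in the payoffs.

Three questions remain open here. Our stability results are local, and we have not estimated basins of attraction. For a single fixed distribution in a game that fails the test, Proposition 1 is silent when the eigenvalues are positive but repeated. Finally, for $n\ge4$ we have given a necessary condition and a sufficient condition for stability under some distribution, but not an exact one.

## APPENDIX

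### Proof of Lemma 1

Let $f_0$ and $F_0$ be the standard Gumbel density and distribution function. Independent Gumbel perturbations give the logit choice map $c_0$. Put $v^0=c_0^{-1}(x^*)$, so that $v^0_j-v^0_l=\log(x_j^*/x_l^*)$, and let $V\subset T$ be a closed ball centered at $v^0$.

For each edge choose a number $m_e>0$ and a location $t_e$, with distinct locations more than $1+4\max_{v\in V}|v|$ apart. Let $w$ be a continuous probability density supported in $[-1,1]$, and put $w_\gamma(z)=w(z/\gamma)/\gamma$. For $v\in V$ and small $\gamma>0$, let the $\theta_j$ be independent, with densities $f_j$ proportional to

$$f_0(z)+\gamma^{1/3}\sum_{e\ni j}m_e\,w_\gamma(z+v_j-t_e).$$

This distribution is admissible. Write $F_j$ for the marginal distribution functions and $c^{v,\gamma}$ for the choice map.

The spikes have total mass $O(\gamma^{1/3})$, so $c^{v,\gamma}(v)\to c_0(v)$ uniformly on $V$ as $\gamma\to0$. For small $\gamma$, the continuous map

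$$v\mapsto v^0+v-c_0^{-1}\big(c^{v,\gamma}(v)\big)$$

therefore sends $V$ into itself. Take $v$ to be a fixed point. Then $c^{v,\gamma}(v)=x^*$, and $v\to v^0$ as $\gamma\to0$.

For $e=\{j,l\}$ we have

$$h_e(v)=\int f_j(t-v_j)f_l(t-v_l)\prod_{i\notin e}F_i(t-v_i)\,dt.$$

Expand the product of the two densities. The terms containing $f_0$ contribute a bounded amount, and the only spikes that overlap are the two centered at $t_e$. Hence

$$\gamma^{1/3}h_e(v)\longrightarrow m_e^2\Big(\int w^2\Big)\prod_{i\notin e}F_0(t_e-v_i^0).$$

The $m_e$ can be chosen to make this limit any positive vector. Multiplying $\theta$ by $\gamma^{-1/3}$ multiplies the weights at $x^*$ by $\gamma^{1/3}$. This proves the first claim.

For the second, give every coordinate the density that contains all the spikes $\gamma^{1/3}m_ew_\gamma(z+v_a-t_e)$, for all edges $e$ and all $a\in e$. The fixed point argument is unchanged. In the integral for $h_{jl}$, the spikes of the two factors are centered at the points $t_e+v_j-v_a$ and $t_{e'}+v_l-v_b$, with $a\in e$ and $b\in e'$. For small $\gamma$ they overlap only if $e=e'$ and $v^0_j-v^0_l=v^0_a-v^0_b$. The assumption on ratios makes the differences $v^0_j-v^0_l$ nonzero and distinct, so $(a,b)=(j,l)$. The same limit results. ■

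### Proof of Lemma 2

If no such forest exists, Cauchy–Binet gives $\det(X^\top L(k)Y)=0$ for all real weights $k$. For any matrix $Z$ with $r$ columns in $T$, we can choose $k$ with $L(k)=ZZ^\top$. Thus $\det(X^\top Z)\det(Y^\top Z)=0$ for all $Z$. This is impossible, because each factor is a nonzero polynomial in $Z$. ■

### Proof of Lemma 3

We attach a locally constant integer label to every vector that could be an eigenvector of some $DM$ with a positive eigenvalue. We then show that each $DM$ has eigenvectors with $d$ different labels.

*Preliminaries.* Taking $R=R'$ shows that $\Phi$ is nondegenerate on the span of any subset of the $u_e$. For $\phi\in\mathbb R^m$, write $\pi=M\phi$. Then $\pi=0$ if and only if $\sum_e\phi_eu_e=0$.

We use two operations. The *deletion* $M\setminus e$ removes row and column $e$. If $u_e\ne0$, the *contraction* $M/e$ is the Schur complement of the entry $M_{ee}>0$. It represents a bilinear form on the quotient by $u_e$, and

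$$\det(M/e)_{RR'}=\det M_{eR,\,eR'}/M_{ee},$$

where $eR$ lists $e$ before the elements of $R$. If $u_e=0$, put $M/e=M\setminus e$. Both operations preserve the hypothesis of the lemma.

Let $\nu_e=1$ if $u_e\ne0$ and $\nu_e=0$ otherwise. Contracting several indices in any order gives the Schur complement of $\Phi$ with respect to the span of their vectors, and the successive values of $\nu$ add up to the dimension of that span. In particular, operations at different indices commute.

Define

$$Z(M)=\{\phi:\ \pi\ne0,\ \ \phi_e\pi_e\ge0\text{ for all }e\}.$$

We refer to the $2m$ linear functions $\phi_e,\pi_e$ as the *forms*. Let $\phi\in Z(M)$. If $\phi_e=0$, then $\phi_{-e}\in Z(M\setminus e)$. If $\pi_e=0$, then $\phi_{-e}\in Z(M/e)$. In both cases the smaller matrix sends $\phi_{-e}$ to $\pi_{-e}$.

We also need the following observation.

(†) *Suppose $\phi\in Z(M)$ has $\phi_e\pi_e>0$ wherever $\phi_e\ne0$. If $\phi'\ne0$ is a limit of vectors at which all forms have the same signs as at $\phi$, then $\phi'\in Z(M)$.*

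The weak inequalities pass to the limit. Moreover $\phi'^\top M\phi>0$, so $\sum_e\phi'_eu_e\ne0$ and hence $M\phi'\ne0$.

*Step 1: labels.* We construct, by induction on $m$, locally constant integer functions $\ell_M$ on $Z(M)$ such that $\ell_M(-\phi)=\ell_M(\phi)$ and

$$\begin{aligned}\ell_M(\phi)&=\ell_{M\setminus e}(\phi_{-e})&&\text{if }\phi_e=0,\\ \ell_M(\phi)&=\nu_e+\ell_{M/e}(\phi_{-e})&&\text{if }\pi_e=0.\end{aligned}\tag{9}$$

If $d\le1$, put $\ell_M=1$. This satisfies (9), because on $Z(M)$ we then have $\pi_e=0$ only when $u_e=0$.

If $m=d=2$, put $\ell_M(\phi)=2$ when $M_{12}\phi_1\phi_2<0$, and $\ell_M(\phi)=1$ otherwise. To check the required properties, replace $u_2$ by $-u_2$ if necessary so that all entries of $M$ are positive. Then $Z(M)$ consists of two disjoint, relatively closed pieces. The first is the set of nonzero vectors with $\phi_1\phi_2\ge0$; its label is 1, and no $\pi_e$ vanishes on it. The second is the set of nonzero multiples of $(1,-t)$ with $M_{21}/M_{22}\le t\le M_{11}/M_{12}$; its label is 2, and no $\phi_e$ vanishes on it. So $\ell_M$ is locally constant and satisfies (9).

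Now let $m\ge3$ and $d\ge2$. Each form that vanishes at a point of $Z(M)$ proposes a label through (9). By induction, its proposal is locally constant on the part of $Z(M)$ where it vanishes. We show that all proposals at a point agree.

Proposals with different indices agree, by (9) for the smaller matrices and the commutation of the operations. It remains to compare the two proposals at a point where $\phi_e=\pi_e=0$. They coincide if $u_e=0$. They also agree if a form with another index vanishes, since both then agree with its proposal. So assume that $u_e\ne0$ and that $\phi_f\pi_f>0$ for all $f\ne e$.

Suppose first that $m\ge4$. The subspace $\{\phi_e=\pi_e=0\}$ has dimension at least two, so it contains a path from $\phi$ to $-\phi$ that avoids zero. Follow this path until a form with another index first vanishes. By (†), the path stays in $Z(M)$ up to and including that point. Both proposals are constant along it, and they agree at its end.

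Suppose next that $m=3$, and take $e=3$. All three vectors are nonzero, so after rescaling

$$\phi=(M_{32},-M_{31},0),\qquad\pi_1=\det M_{13,12},\qquad\pi_2=\det M_{23,12}.$$

Since $\pi_1\pi_2\ne0$, all three pairs of indices are independent. The hypothesis for singletons gives $M_{12}\phi_1\phi_2=-M_{12}M_{32}M_{31}<0$, so deletion proposes 2. The hypothesis for pairs gives

$$(M/3)_{12}\,\pi_1\pi_2=\frac{\det M_{13,23}\,\det M_{13,12}\,\det M_{23,12}}{M_{33}}>0.$$

As $\phi_1\phi_2$ has the sign of $\pi_1\pi_2$, the label in $M/3$ is 1. Contraction therefore also proposes 2.

The label is now defined, and locally constant, on the part of $Z(M)$ where some form vanishes. The rest of $Z(M)$ is a finite disjoint union of open convex cones in $\mathbb R^m$, each contained in an orthant. Since $m\ge3$, the boundary of such a cone with the origin removed is connected. By (†) it lies in the part already labeled, so the label is constant on it. Give the cone that label.

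The resulting function is continuous on each of finitely many relatively closed sets that cover $Z(M)$, so it is locally constant. The construction is symmetric under $\phi\mapsto-\phi$.

*Step 2: eigenvectors.* Suppose $D$ is diagonal and nonnegative, and $DM\phi=\lambda\phi$ with $\lambda>0$ and $\phi\ne0$. Then $\pi\neq0$ and $\lambda\phi_e\pi_e=D_{ee}\pi_e^2$, so $\phi\in Z(M)$. All nonzero vectors of this eigenspace have the same label, since any two are connected within it up to sign.

Call a positive diagonal matrix $D$ *good* if, for each $r=1,\dots,d$, the matrix $DM$ has an eigenvector with a positive eigenvalue and label $r$. These $d$ eigenvalues are distinct, because their labels differ. Since $DM$ has rank $d$, they are simple and are its only nonzero eigenvalues. It suffices to prove that every positive $D$ is good.

The good matrices form an open set, because simple real eigenvalues and their eigenvectors vary continuously. They also form a closed set among the positive diagonal matrices. Indeed, for every positive $D$ the $d$th elementary symmetric function of the eigenvalues of $DM$ is

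$$\sum_{|R|=d}\Big(\prod_{e\in R}D_{ee}\Big)\det M_{RR}>0.\tag{10}$$

So along a sequence of good matrices with a positive limit, none of the $d$ eigenvalues tends to zero, and limits of unit eigenvectors keep their labels.

Finally, we show by induction on $m$ that a good matrix exists. This is trivial if $m=1$ or $d=0$. Otherwise, take a good matrix for $M\setminus m$, whose rank $d'$ is $d$ or $d-1$, and append the diagonal entry $\delta$. At $\delta=0$, the eigenvectors for $M\setminus m$, extended by a zero, are eigenvectors of $DM$ with simple positive eigenvalues. By (9) their labels are $1,\dots,d'$. They persist, with the same labels, for small $\delta>0$. If $d'=d$, we are done.

If $d'=d-1$, then (10) shows that there is one more positive eigenvalue, and it tends to zero with $\delta$. Its unit eigenvector $\phi^\delta$ has the same sign pattern as $M\phi^\delta$. Pass to a sequence $\delta\to0$ along which this pattern is constant and $\phi^\delta\to\phi$. Then $\phi\in Z(M)$ by (†), and the eigenvalue equation gives $\pi_f=0$ for all $f\ne m$. Contracting all these indices in (9) yields $\ell_M(\phi)=d'+1=d$. Hence $\phi^\delta$ has label $d$ for small $\delta$ in the sequence, and $D$ is good.

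The positive diagonal matrices form a connected set, so all of them are good. ■
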